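\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp coercivity of MIM without weight bounds]{Sharp Coercivity Exponents for the Dirichlet Loss of the Deep Mixed Residual Method on the Cube, without Weight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

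\begin{abstract}
We study the deep mixed residual method (MIM) for $\Delta^nu=f$ on the unit cube of dimension $d\ge2$. The boundary values of $u,\Delta u,\dots,\Delta^{n-1}u$ are imposed by an $L^2$ penalty, and the loss is integrated exactly. On Sobolev spaces this loss is not coercive in $H^1$, and the known $H^1$ estimates for MIM rely on a bound for the network weights. We prove that the loss is coercive on two-layer $\mathrm{ReLU}^k$ networks of width $m$ with arbitrary weights, and we determine how the best constant grows. It is $m^{k+o(1)}$ for the first-order least squares system ($k\ge1$), and $m^{\gamma^*+o(1)}$ with $\gamma^*=\max\{\frac{k-1}{3},\frac{2(k-1)}{k+2}\}$ for the second-order system ($k\ge2$). The exponents are independent of $d$ and $n$; the implied constants may depend on both. For the activations used by Bai, Chen, Du and Sun the exponents are $2$ and $4/5$. Under their Barron assumptions, a loss of order $1/m$ therefore guarantees convergence for the second-order system without any weight bound, whereas the first-order system admits networks with such a loss and with diverging error.
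\end{abstract}

\maketitle

\section{Introduction}

Neural network methods for partial differential equations minimize a loss over a nonlinear family of trial functions. In the deep mixed residual method (MIM) \cite{Lyu}, the equation is rewritten as a system of lower order, every unknown is represented by a network, and the loss is the sum of the squared residuals. This is attractive for high-order equations, because the smoothness required of the activation no longer grows with the order.

Consider the problem
\begin{equation}\label{pde}
\Delta^nu=f\ \text{ in }\Omega=(0,1)^d,\qquad \Delta^ju=g_j\ \text{ on }\partial\Omega,\quad 0\le j\le n-1 .
\end{equation}
As in \cite{BCDS}, we refer to these boundary conditions as Dirichlet conditions. Let $\phi_j$ and $\bpsi_j$ stand for $\Delta^ju$ and $\nabla\Delta^ju$, and put $\phi_n=f$. The first-order least squares system has the loss
\begin{equation}\label{loss1}
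\cL=\sum_{j=0}^{n-1}\Big(\|\nabla\phi_j-\bpsi_j\|^2+\|\dv\bpsi_j-\phi_{j+1}\|^2+\lambda\|\phi_j-g_j\|_{\partial\Omega}^2\Big).
\end{equation}
Here $\|\cdot\|$ and $\|\cdot\|_{\partial\Omega}$ are the norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$. With $\varphi_j$ standing for $\Delta^ju$ and $\varphi_n=f$, the second-order system has the loss
\begin{equation}\label{loss2}
\cL^*=\sum_{j=0}^{n-1}\Big(\|\Delta\varphi_j-\varphi_{j+1}\|^2+\lambda\|\varphi_j-g_j\|_{\partial\Omega}^2\Big).
\end{equation}

Bai, Chen, Du and Sun \cite{BCDS} analyzed \eqref{loss1} with $\mathrm{ReLU}^2$ networks and \eqref{loss2} with $\mathrm{ReLU}^3$ networks. Their sup-linear coercivity estimate bounds the squared $H^1$ error by the square root of the loss. It requires an a priori bound, which they obtain by restricting the weights in terms of the Barron norm of the unknown solution. On Sobolev spaces some such hypothesis is needed: a harmonic error of unit energy that is concentrated within distance $h$ of the boundary contributes only $O(h)$ to the loss.

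We ask whether the hypothesis is needed for networks. A $\mathrm{ReLU}^k$ network is a piecewise polynomial, so it can imitate a concentrated harmonic function only with limited accuracy, however large its weights are. We find the exact exponent that governs this accuracy, and with it the cost of removing the weight bound. The two systems receive the same rates in \cite{BCDS}, but here they behave differently.

\subsection{Related works}
First-order least squares methods go back to the finite element literature \cite{Cai}, as does the use of inverse inequalities to compensate for an $L^2$ boundary term \cite{BS}. For neural solvers, the $L^2$ penalty controls the error in $H^{1/2}$ and in no stronger Sobolev norm \cite{MZ,ZMM}. The $H^1$ estimates for MIM with bounded weights are due to Li, Tai, Yang and Zhu \cite{Li} for second-order equations and to \cite{BCDS} for \eqref{pde}.

Inverse inequalities for $\mathrm{ReLU}^k$ networks have recently been proved for prescribed, separated inner parameters \cite{LMX,MSZ}. Without separation, the width alone does not bound a stronger Sobolev norm of a network by a weaker one \cite{MSZ}. Ling, Ma and Sun \cite{LMS} instead impose inverse inequalities as constraints on the trial class. Our estimates assume neither separation nor constraints.

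Several ideas that we use are classical. Taking finite differences between the knots underlies inverse and saturation theorems for free-knot splines and networks \cite{Pet,SX22}. Oskolkov \cite{Osk} studied the special behavior of harmonic functions under ridge approximation in the disc. We also use the two-constants theorem \cite{Ran}, Carleman's formula \cite{Aiz}, plane wave decompositions \cite{John} and almost analytic extensions \cite[Chapter 8]{DS}.

\subsection{Our contributions}
All statements concern the exactly integrated losses on the cube of fixed dimension $d\ge2$.
\begin{itemize}
\item We prove linear $H^1$ coercivity of both losses on two-layer $\mathrm{ReLU}^k$ networks with arbitrary weights. The constant is a power of the width.
\item We construct networks, concentrated at an edge of the cube, which show that the power is optimal for every admissible $k$ and every order $n$.
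\item At the loss level $O(1/m)$ obtained in \cite{BCDS}, the weight bound cannot be dropped for the first-order $\mathrm{ReLU}^2$ method. It can be dropped for the second-order $\mathrm{ReLU}^3$ method, and the worst squared error is then $m^{-1/5+o(1)}$.
\item The upper bounds rest on a formula that reduces the problem in $d$ dimensions to Cauchy--Riemann equations on planes. It shows that the vertices of the cube give no larger exponent than its edges.
\end{itemize}

Section \ref{s:main} states the results, and Section \ref{s:proof} derives them from two inverse estimates and a construction. Section \ref{s:planes} develops the estimates along planes. Sections \ref{s:first} and \ref{s:second} prove the inverse estimates for the two systems. The construction is in Appendix \ref{s:app}.

\section{Main results}\label{s:main}

\subsection{Model problem}
We fix $d\ge2$, $n\ge1$ and $\lambda>0$, and write
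\[
\delta(x)=\dist(x,\partial\Omega),\qquad \Omega_h=\{x\in\Omega:\delta(x)>h\}.
\]
Constants $C,c>0$ may depend on $d,n,k,\lambda$ and on the small parameters $\epsilon,\eta$. They never depend on $m$, on $h$ or on the network weights.

\subsection{Neural networks}
For an integer $k\ge1$ let $\sigma_k(t)=\max\{t,0\}^k$ and
\[
\Sigma_m^k=\Big\{c_0+\sum_{i=1}^mc_i\,\sigma_k(w_i\cdot x+s_i):\ c_i,s_i\in\R,\ w_i\in\R^d\setminus\{0\}\Big\}.
\]
A \emph{network of width $m$} is a vector $\bu=(\phi_0,\bpsi_0,\dots,\phi_{n-1},\bpsi_{n-1})$ or $\bv=(\varphi_0,\dots,\varphi_{n-1})$ whose scalar components all belong to $\Sigma_m^k$. For $k=2$ and $k=3$, respectively, these are the classes of \cite{BCDS} with the parameter bounds removed.

\subsection{Coercivity constants}
Let $\cB(\bu)$ and $\cB^*(\bv)$ be the quadratic forms obtained from \eqref{loss1} and \eqref{loss2} by setting $f=0$ and $g_j=0$. If $\bu^*$ and $\bv^*$ are the vectors formed from the exact solution, then $\cL(\bu)=\cB(\bu-\bu^*)$ and $\cL^*(\bv)=\cB^*(\bv-\bv^*)$. We measure errors as in \cite{BCDS}:
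\[
\|\bu\|_Z^2=\sum_{j=0}^{n-1}\big(\|\phi_j\|_{H^1}^2+\|\bpsi_j\|_{H(\dv)}^2\big),\qquad
\|\bv\|_{Z^*}^2=\sum_{j=0}^{n-1}\big(\|\varphi_j\|_{H^1}^2+\|\Delta\varphi_j\|^2\big).
\]
Let $\Lambda_m$ and $\Lambda_m^*$ be the smallest constants in $(0,\infty]$ such that
\[
\|\bu\|_Z^2\le\Lambda_m\,\cB(\bu),\qquad \|\bv\|_{Z^*}^2\le\Lambda_m^*\,\cB^*(\bv)
\]
for all networks of width $m$.

\subsection{Main results}

\begin{theorem}[First-order least squares system]\label{t:1}
Let $d\ge2$ and $k\ge1$. For every $\epsilon>0$ there is a constant $C$ such that
\[
C^{-1}m^{k-\epsilon}\le\Lambda_m\le C\,m^{k+\epsilon}\qquad\text{for all }m\ge1 .
\]
\end{theorem}

\begin{theorem}[Second-order least squares system]\label{t:2}
Let $d\ge2$ and $k\ge2$, and put
\[
\gamma^*=\max\Big\{\frac{k-1}{3},\ \frac{2(k-1)}{k+2}\Big\}.
\]
For every $\epsilon>0$ there is a constant $C$ such that
\[
C^{-1}m^{\gamma^*-\epsilon}\le\Lambda_m^*\le C\,m^{\gamma^*+\epsilon}\qquad\text{for all }m\ge1 .
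\]
\end{theorem}

The theorems determine what a small loss says about the error. Let $e_m$ be the distance in $H^1(\Omega)$ from $\bu^*$ to the networks of width $m$. Let $e_m^*$ be the corresponding distance from $\bv^*$ in $H^2(\Omega)$.

\begin{corollary}\label{c:err}
In the setting of Theorem \ref{t:1}, suppose that $e_m^2=O(m^{-\beta})$ for some $\beta>0$. Then, for every sufficiently large constant $C_1$,
\[
\sup\big\{\|\bu-\bu^*\|_Z^2:\ \bu\text{ has width }m,\ \cL(\bu)\le C_1m^{-\beta}\big\}=m^{k-\beta+o(1)} .
\]
In the setting of Theorem \ref{t:2}, if $(e_m^*)^2=O(m^{-\beta})$, the corresponding supremum for $\cL^*$ and $Z^*$ is $m^{\gamma^*-\beta+o(1)}$.
\end{corollary}

The hypothesis holds with $\beta=1$ if the components of the exact vector lie in the spectral Barron space of order $k+1$, by \cite{SX23} and Maurey's sampling argument. This covers the assumptions of \cite{BCDS}. The worst squared error at loss $O(1/m)$ is then $m^{1+o(1)}$ for the first-order $\mathrm{ReLU}^2$ method and $m^{-1/5+o(1)}$ for the second-order $\mathrm{ReLU}^3$ method.

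\begin{remark}
The lower bound in Corollary \ref{c:err} concerns networks of small loss, and makes no claim about exact minimizers. The upper bound has no analogue for a sampled loss with unrestricted weights. A neuron supported in a corner that contains no sample point can make the error arbitrarily large without changing the sampled loss.
\end{remark}

\section{Proof of main results}\label{s:proof}

\subsection{What the loss controls on Sobolev spaces}

\begin{lemma}\label{l:basic}
Let $0<h<1/4$. For $v\in H^1(\Omega)$ and $v\in H^2(\Omega)$, respectively,
\begin{align}
\|v\|^2+h\|\nabla v\|_{L^2(\Omega_h)}^2&\le C\big(\|\Delta v\|_{H^{-1}(\Omega)}^2+\|v\|_{\partial\Omega}^2\big),\label{b1}\\
h^3\|D^2v\|_{L^2(\Omega_h)}^2&\le C\big(\|\Delta v\|^2+\|v\|_{\partial\Omega}^2\big).\label{b2}
\end{align}
Moreover, for $0\le j\le n-1$,
\begin{equation}\label{b3}
\|\phi_j\|^2+\|\dv\bpsi_j\|^2+\|\Delta\phi_j\|_{H^{-1}}^2\le C\cB(\bu),\qquad \|\varphi_j\|^2+\|\Delta\varphi_j\|^2\le C\cB^*(\bv).
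\end{equation}
\end{lemma}

\begin{proof}
Write $v=R+H$ with $R\in H_0^1(\Omega)$ and $H$ harmonic. Then $\|R\|_{H^1}\le C\|\Delta v\|_{H^{-1}}$, and expansion in sines gives $\|R\|_{H^2}\le C\|\Delta v\|$. Put $g=\delta-\delta^2/2$ and test $\Delta H=0$ with $gH$. On each of the $2d$ pyramids where $\delta$ is affine, integrate by parts in the direction normal to the base. This gives
\[
2\int_\Omega g|\nabla H|^2=-\int_\Omega\nabla g\cdot\nabla(H^2)\le\|H\|_{\partial\Omega}^2-\|H\|^2 .
\]
Interior estimates give $\|\delta^{3/2}D^2H\|\le C\|\delta^{1/2}\nabla H\|$. These bounds prove \eqref{b1} and \eqref{b2}.

For \eqref{b3}, apply \eqref{b1} for $j=n-1,\dots,0$ in turn, using $\phi_n=0$ and
\[
\Delta\phi_j=\dv(\nabla\phi_j-\bpsi_j)+(\dv\bpsi_j-\phi_{j+1})+\phi_{j+1}.
\]
The second-order system is treated in the same way.
\end{proof}

\subsection{Inverse estimates}
Lemma \ref{l:basic} gives no control of the gradient in a thin boundary layer. The next two propositions supply it for networks. They are proved in Sections \ref{s:first} and \ref{s:second}.

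\begin{proposition}\label{p:1}
Let $k\ge1$ and $\epsilon>0$. For all sufficiently large $m$, all $\phi\in\Sigma_m^k$ and all $\bpsi\in(\Sigma_m^k)^d$,
\[
\|\nabla\phi\|\le Cm^{k/2+\epsilon}\big(\|\nabla\phi-\bpsi\|+\|\dv\bpsi\|\big)+C\|\nabla\phi\|_{L^2(\Omega_{1/(3m)})} .
\]
\end{proposition}

\begin{proposition}\label{p:2}
Let $k\ge2$, $r=k-1$ and $\epsilon>0$. There is $h_0>0$ such that, for $1/m\le h\le h_0$ and all $\varphi\in\Sigma_m^k$,
\[
\|D^2\varphi\|\le Cm^{r}h^{r/2-\epsilon}\|\Delta\varphi\|+C\|D^2\varphi\|_{L^2(\Omega_{h/3})} .
\]
\end{proposition}

\subsection{Almost harmonic networks}
Let $F_0(\zeta)=\exp(-\sqrt{1+\zeta})$ and
\[
\mathsf f(x)=F_0\big(e^{-i\pi/4}(x_1+ix_2)\big),\qquad x\in[0,\infty)^2 .
\]
This function is holomorphic in $x_1+ix_2$, and it decays rapidly in the quadrant together with its derivatives. The following lemma is proved in Appendix \ref{s:app}.

\begin{lemma}\label{l:constr}
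Let $p,r\ge1$ be integers, let $\gamma,\epsilon>0$, and put $h=m^{-\gamma}$. For all sufficiently large $m$ there is a function $\Phi$ of two variables, with real and imaginary parts in $\Sigma_m^{r+p-1}$, such that
\[
|D^j(\Phi-\mathsf f)(x)|\le\frac{m^{\epsilon}\,m^{-r/2}(1+mh)^{-r/2}}{1+|x|}\qquad\text{for }0\le j\le p\text{ and a.e. }x\in(0,1/h)^2 .
\]
\end{lemma}

\subsection{Proof of main theorems}
The constants $\Lambda_m$ and $\Lambda_m^*$ are positive and nondecreasing in $m$. It therefore suffices to consider large $m$ and small $\epsilon$.

\begin{proof}[Proof of Theorem \ref{t:1}]
Proposition \ref{p:1}, \eqref{b1} and \eqref{b3} give
\[
\|\nabla\phi_j\|^2\le C(m^{k+2\epsilon}+m)\,\cB(\bu).
\]
Since $\|\bpsi_j\|\le\|\nabla\phi_j\|+\cB(\bu)^{1/2}$, the upper bound follows from \eqref{b3}.

For the lower bound let $h=m^{-k}$. Take $\Phi$ and $\widetilde\Phi$ from Lemma \ref{l:constr} with $r=k$ and with $p=1$ and $p=2$, respectively. Put
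\[
\phi_0=\re\Phi\Big(\frac{x_1}h,\frac{x_2}h\Big),\qquad \chi=\im\widetilde\Phi\Big(\frac{x_1}h,\frac{x_2}h\Big),\qquad \bpsi_0=(\partial_2\chi,-\partial_1\chi,0,\dots,0),
\]
and let all other components vanish. This is a network of width $m$, and $\dv\bpsi_0=0$. The integral of $(1+|x|)^{-2}$ over $(0,1/h)^2$ is $O(\log m)$. Hence the Cauchy--Riemann equations for $\mathsf f$ and a change of scale give
\[
\|\nabla\phi_0-\bpsi_0\|^2\le Cm^{-k+2\epsilon}\log m,\qquad c\le\|\nabla\phi_0\|\le C,\qquad\|\phi_0\|\le Ch .
\]
The trace inequality gives $\|\phi_0\|_{\partial\Omega}^2\le C\|\phi_0\|\,\|\phi_0\|_{H^1}\le Ch$. Thus $\cB(\bu)\le Cm^{-k+3\epsilon}$, while $\|\bu\|_Z\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Put $r=k-1$, $h=m^{-\gamma^*}$ and $\tilde h=\max\{h,1/m\}$. If $r\le3$, then $\gamma^*=2r/(r+3)\le1$. If $r\ge3$, then $\gamma^*=r/3\ge1$. In both cases
\begin{equation}\label{balance}
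m^{2r}\tilde h^{\,r}=h^{-3}.
\end{equation}
Proposition \ref{p:2} at the scale $\tilde h$, together with \eqref{b2} and \eqref{b3}, gives $\|D^2\varphi_j\|^2\le Cm^{2\epsilon}h^{-3}\cB^*(\bv)$. Every $V\in H^1(\Omega)$ satisfies
\[
\|V\|\le C\big(\|V\|_{L^2(\Omega_h)}+h\|\nabla V\|\big),
\]
as one sees by contracting $\Omega$ onto $\Omega_h$. With $V=\nabla\varphi_j$ and \eqref{b1} we obtain $\|\nabla\varphi_j\|^2\le Cm^{2\epsilon}h^{-1}\cB^*(\bv)$. Together with \eqref{b3}, this is the upper bound.

For the lower bound take $\Phi$ from Lemma \ref{l:constr} with $p=2$. Put $\varphi_0=\re\Phi(x_1/h,x_2/h)$ and let the other components vanish. As before, $\|\nabla\varphi_0\|\ge c$ and $\|\varphi_0\|_{\partial\Omega}^2\le Ch$. Since $\mathsf f$ is harmonic, \eqref{balance} gives
\[
\|\Delta\varphi_0\|^2\le Ch^{-2}m^{2\epsilon}m^{-r}(1+mh)^{-r}\log m\le Cm^{3\epsilon}h .
\]
Hence $\Lambda_m^*\ge cm^{\gamma^*-3\epsilon}$.
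\end{proof}

\begin{proof}[Proof of Corollary \ref{c:err}]
Choose a network $\bw$ of width $\lfloor m/2\rfloor$ with $\|\bw-\bu^*\|_{H^1}^2\le Cm^{-\beta}$. Then $\cL(\bw)\le Cm^{-\beta}$. If $\bu$ has width $m$, then $\bu-\bw$ has width $2m$, so
\[
\|\bu-\bu^*\|_Z^2\le C\Lambda_{2m}\big(\cL(\bu)+m^{-\beta}\big).
\]
Conversely, Theorem \ref{t:1} and homogeneity provide a network $\bw'$ of width $\lfloor m/2\rfloor$ with $\cB(\bw')=m^{-\beta}$ and $\|\bw'\|_Z^2\ge cm^{k-\beta-\epsilon}$. The network $\bw+\bw'$ gives the lower bound. The second-order case is identical, with $H^2$ in place of $H^1$.
\end{proof}

\section{Estimates along planes}\label{s:planes}

The derivatives of a network can be recovered from its Laplacian by multiplying the neuron with direction $w$ by $w^\alpha/|w|^2$. We first estimate a family of simpler multipliers, each attached to a plane. We then write $w^\alpha/|w|^2$ as a superposition of them.

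\subsection{Notation}
Let $\cO=(0,\infty)^d$. A compact set $\Pi\subset\cO\times\cO$ of linearly independent pairs is called \emph{admissible}. For $(a,b)\in\Pi$ and $\tau\in\mathbb C\setminus\R$ put $\partial_a=a\cdot\nabla$ and
\[
L_\tau=(b-\tau a)\cdot\nabla,\qquad T_\tau(w)=\frac{w\cdot a}{w\cdot(b-\tau a)}=\frac1{\theta(w)-\tau},\qquad\theta(w)=\frac{w\cdot b}{w\cdot a}.
\]
When $w\cdot a=0$ we set $\theta(w)=\infty$ and $T_\tau(w)=0$. For a finite sum $F=\sum_iF_i(w_i\cdot x)$ of ridge functions or ridge distributions, define
\[
T_\tau[F]=\sum_iT_\tau(w_i)F_i(w_i\cdot x).
\]
We always use the representation inherited from the given networks, and we assign the direction $(1,0,\dots,0)$ to constants. This operation commutes with differentiation, and $L_\tau T_\tau[F]=\partial_aF$. The Fourier multiplier $T_\tau(D)$ satisfies the same identity on $L^2(\R^d)$ and has norm at most $1/|\im\tau|$. It acts separately on each plane parallel to $a$ and $b$.

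A \emph{slice} is the intersection of $\Omega$ with such a plane $x_0+y_1a+y_2b$. On it we use the complex coordinate $z=y_1+\tau y_2$. Then $L_\tau=(\bar\tau-\tau)\partial_{\bar z}$, and $\partial_a$ is the derivative with respect to $X=\re z$. A hyperplane with normal $w$, where $w\cdot a\ne0$, meets the plane in a line. The unit normal $e$ of this line in the $z$-plane satisfies
\begin{equation}\label{normal}
|\re e|=\frac{|\im\tau|}{|\theta(w)-\tau|}.
\end{equation}

Let $\mathcal R_m^r$ consist of the real sums $\sum_{i\le m}F_i(w_i\cdot x)$ in which each $F_i$ is a polynomial of degree less than $r$ on either side of one breakpoint. For $0<h<1/4$ define
\[
E_h=\{x\in(0,\tfrac23)^d:\min_ix_i<h\},\qquad
\|V\|_{-j,h}=\sup_{\zeta\in C_c^\infty(E_h),\ \|\zeta\|_{H^j}\le1}|\langle V,\zeta\rangle| .
\]
Hardy's inequality $\|\delta^{-j}\zeta\|\le C\|\zeta\|_{H^j}$, valid for $\zeta\in C_c^\infty(\Omega)$, shows that
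\begin{equation}\label{hardy}
\|V\|_{-j,h}\le C\|\delta^jV\|_{L^2(E_h)} .
\end{equation}

\subsection{Some useful inequalities}

\begin{lemma}\label{l:sat}
Let $D\subset\mathbb C$ be bounded and open, and let $\varrho$ be a $1$-Lipschitz function on $D$ with $0<\varrho\le\dist(\cdot,\partial D)$. Let $g$ be a polynomial of degree less than $r$ on each component of the complement of finitely many lines with unit normals $e_i$. Suppose that $S,U\in L^2(D)$ and that $G=g-S-U$ is holomorphic in $D$. Then
\[
\|\varrho^r\partial_X^rG\|_{L^2(D)}\le C_r\big(M^r\|S\|_{L^2(D)}+\|\varrho^r\partial_X^rU\|_{L^2(D)}\big),\qquad M=1+\sum_i|\re e_i| ,
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Put $V=G^{(r)}=\partial_X^rG$. For $z\in D$ let $B$ be the disc with center $z$ and radius $s=\varrho(z)/8$. Let $t=\eta s/(rM)$, where $0<\eta<1$. Call $z'\in B$ \emph{bad} if the segment $[z',z'+rt]$ meets one of the lines. The bad points have area at most $\sum_i2s\,rt|\re e_i|\le2\eta s^2$. Cauchy's estimates give
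\[
\sup_{2B}\big(|V|+s|V'|\big)\le Cs^{-1}\|V\|_{L^2(4B)} .
\]
So the bad points contribute at most $C\eta\|V\|_{L^2(4B)}^2$ to $\|V\|_{L^2(B)}^2$.

At all other points the forward difference $\Delta_t^rg$ vanishes. There we use $\Delta_t^rG=-\Delta_t^rS-\Delta_t^rU$ and $|V-t^{-r}\Delta_t^rG|\le rt\sup_{2B}|V'|$. Altogether,
\[
\|V\|_{L^2(B)}^2\le C\big(t^{-2r}\|S\|_{L^2(2B)}^2+\|\partial_X^rU\|_{L^2(2B)}^2+\eta\|V\|_{L^2(4B)}^2\big).
\]
Multiply by $s^{2r-2}$ and integrate over $z\in D$. Since $\varrho$ is comparable to $s$ on $4B$, Fubini's theorem yields
\[
\|\varrho^rV\|_{L^2(D)}^2\le C\big(\eta^{-2r}M^{2r}\|S\|_{L^2(D)}^2+\|\varrho^r\partial_X^rU\|_{L^2(D)}^2+\eta\|\varrho^rV\|_{L^2(D)}^2\big).
\]
The left side is finite because $G\in L^2(D)$. For small $\eta$ the last term is absorbed.
\end{proof}

For $L\ge4$ and $0<\kappa\le1/L$ let
\[
\mathcal D(L,\kappa)=\{u\in\mathbb C:\ |\re u|<L,\ 1/L<\im u<\pi-\kappa\}.
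\]

\begin{lemma}\label{l:hm}
Let $\varpi$ be the harmonic measure of $\mathcal D=\mathcal D(L,\kappa)$ at a point $u_1$ with $|\re u_1|\le L/2$. Its density is at most $1/\dist(u_1,\partial\mathcal D)$. The top side has measure at least $\im u_1/\pi-C/L$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The density bound follows by comparison with half-planes. Integrating the harmonic function $\re\big((u-u_1)^2\big)$ shows that the vertical sides have measure at most $4\pi^2/L^2$. Integrating $\im u$ then gives the second claim.
\end{proof}

\begin{lemma}\label{l:glue}
Let $p,j\ge1$, $0<h<1/4$ and $v\in H^p(\Omega)$. Suppose that $\|D^{p+j}\tilde v\|_{-j,h}\le Q$ for all $2^d$ functions $\tilde v$ obtained from $v$ by reflections $x_i\mapsto1-x_i$. Then
\[
\|D^pv\|\le C\big(Q+\|D^pv\|_{L^2(\Omega_{h/3})}\big).
\]
\end{lemma}

\begin{proof}
Take a smooth $\chi_h$ that is supported in $\Omega_{h/3}$, equals $1$ on $\Omega_{2h/3}$, and satisfies $|D^i\chi_h|\le Ch^{-i}$. By Hardy's inequality, multiplication by $\chi_h$ is bounded on $H_0^j(\Omega)$, uniformly in $h$. Split a test function as $\chi_h\zeta+(1-\chi_h)\zeta$, and divide the second part among the $2^d$ corners with a fixed partition of unity. This gives
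\[
\|D^{p+j}v\|_{H^{-j}(\Omega)}\le C\big(Q+\|D^pv\|_{L^2(\Omega_{h/3})}\big).
\]
Ne\v cas' inequality \cite{Nec} states that $\|V\|\le C\sum_{|\alpha|\le j}\|\partial^\alpha V\|_{H^{-j}(\Omega)}$ on a bounded Lipschitz domain. The terms with $|\alpha|<j$ are compact, and a polynomial that vanishes on $\Omega_{1/4}$ is zero. Hence $\|V\|\le C(\|D^jV\|_{H^{-j}(\Omega)}+\|V\|_{L^2(\Omega_{1/4})})$. Apply this to $V=D^pv$.
\end{proof}

\subsection{Estimate for one plane}
When $\tau$ is near the negative axis, $L_\tau$ is almost a derivative in a direction that points into the cube. Lemma \ref{l:sat} then counts only a small fraction of the neurons. Analyticity in $\tau$ transfers part of this gain to other values of $\tau$.

\begin{proposition}\label{p:plane}
Let $\Pi$ be admissible, $K>1$, $r\ge1$ and $\epsilon>0$. There are $A,C,h_0>0$ such that
\[
\|\partial_a^rT_\tau[F]\|_{-r,h}\le C|\im\tau|^{-A}\,m^r\,h^{\,r|\arg\tau|/\pi-\epsilon}\,\|F\|
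\]
whenever $F\in\mathcal R_m^r$, $1/m\le h\le h_0$, $(a,b)\in\Pi$, $\tau\notin\R$ and $K^{-1}\le|\tau|\le K$.
\end{proposition}

\begin{proof}
By conjugation we may assume $\im\tau>0$. Let $L\ge\max\{4,2\log K\}$ be large in terms of $r$ and $\epsilon$. Constants may depend on $\Pi$ and $L$, and we consider only $|\log|\tau||\le L$. Put
\[
S_\tau=T_\tau(D)(1_\Omega F),\qquad G_\tau=T_\tau[F]-S_\tau .
\]
We have $\|\partial_a^rS_\tau\|_{-r,h}\le C\|F\|/\im\tau$ and $mh\ge1$. By \eqref{hardy}, it therefore suffices to prove the stated bound for $\|\delta^r\partial_a^rG_\tau\|_{L^2(E_h)}$.

\emph{Step 1: a bound for each $\tau$.} Since $L_\tau G_\tau=0$ in $\Omega$, the function $G_\tau$ is holomorphic in $z$ on each slice. Let $\delta_\tau$ be the distance to the boundary of the slice, measured in the $z$-plane. Apply Lemma \ref{l:sat} with $U=0$, use \eqref{normal}, and integrate over the slices. We obtain
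\begin{equation}\label{each}
\im\tau\,\|\delta_\tau^r\partial_a^rG_\tau\|^2\le CM(\tau)^{2r}N(\tau),
\end{equation}
where, with the unitary Fourier transform,
\[
M(\tau)=1+\sum_{i=1}^m\frac{\im\tau}{|\theta(w_i)-\tau|},\qquad N(\tau)=\int_{\R^d}\frac{\im\tau}{|\theta(\xi)-\tau|^2}\,|\widehat{1_\Omega F}(\xi)|^2\,d\xi .
\]
Since $\delta_\tau\ge c\,\delta\im\tau$, $M\le m+1$ and $N\le\|F\|^2/\im\tau$, it follows that
\begin{equation}\label{crude}
\|\delta^r\partial_a^rG_\tau\|\le C(\im\tau)^{-r-1}m^r\|F\| .
\end{equation}

Put $\kappa=C_1h$, with $C_1\ge1$ chosen below, and take $h_0$ so small that $\kappa\le1/L$. Estimate \eqref{crude} proves the claim if $\|F\|=0$ or $\arg\tau<2/L$. It also proves the claim if $\arg\tau>\pi-2\kappa$, since then $\im\tau\le Ch$. So let $\|F\|=1$, and fix $\tau_1$ with $K^{-1}\le|\tau_1|\le K$ and $2/L\le\arg\tau_1\le\pi-2\kappa$. From now on $\tau=e^u$ with $u$ in the closure of $\mathcal D=\mathcal D(L,\kappa)$.

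\emph{Step 2: evaluation at moving points.} The vector
\[
\mathbf v_\tau=\frac{|\tau|^{1/2}a+|\tau|^{-1/2}b}{2\cos(\frac12\arg\tau)}
\]
has $z$-coordinate $\sqrt\tau$, and all its components are comparable to $1/\im\tau$. Let $\Gamma=\{x\in[0,\frac23]^d:\min_ix_i=0\}$. For a small constant $c_1$, independent of $C_1$, define
\[
J(\tau)=\int_\Gamma\int_0^{c_1\kappa}t^{2r}\,|\partial_a^rG_\tau(x'+t\mathbf v_\tau)|^2\,dt\,dS(x').
\]

Take $x'\in\Gamma$ as the origin of its plane. In the $z$-plane the slice contains the open triangle with vertices $0,\ell,\ell\tau$, where $\ell>0$ depends only on $\Pi$. The point $t\sqrt\tau$ has distance $t\im\sqrt\tau\ge ct$ from the two sides through $0$. Its coordinates satisfy $y_1+y_2\le Ct/\kappa\le\ell/2$. Its distance from the third side is therefore at least $\ell\im\tau/(2|1-\tau|)\ge c\kappa$. Thus $\delta_\tau(x'+t\mathbf v_\tau)\ge ct$. The map $(x',t)\mapsto x'+t\mathbf v_\tau$ is injective, with Jacobian comparable to $1/\im\tau$. Hence \eqref{each} gives
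\begin{equation}\label{J1}
J(\tau)\le CM(\tau)^{2r}N(\tau).
\end{equation}

Conversely, every $x\in E_h$ equals $x'+t\mathbf v_{\tau_1}$ with $x'\in\Gamma$ and with $t$ comparable to $\delta(x)\im\tau_1$. Choose $C_1$ so large that $t<c_1\kappa$ for all these $x$. Then
\begin{equation}\label{J2}
\|\delta^r\partial_a^rG_{\tau_1}\|_{L^2(E_h)}^2\le C(\im\tau_1)^{-2r-1}J(\tau_1).
\end{equation}

\emph{Step 3: analyticity.} On a fixed slice write $G_\tau(y)=\Psi(\tau,y_1+\tau y_2)$. We know that $\partial_{\bar z}\Psi=0$. The map $\tau\mapsto G_\tau$ is holomorphic with values in $L^2$, so
\[
0=\partial_{\bar\tau}G_\tau=\partial_{\bar\tau}\Psi+y_2\,\partial_{\bar z}\Psi
\]
in the sense of distributions. Thus $\Psi$ is jointly holomorphic. In particular,
\[
q(\tau)=\partial_a^rG_\tau(x'+t\mathbf v_\tau)=\partial_z^r\Psi(\tau,t\sqrt\tau)
\]
is holomorphic in $\tau$ for fixed $(x',t)$. Let $\varpi$ be the harmonic measure of $\mathcal D$ at $\log\tau_1$, and put $P=M^{2r}N$. Subharmonicity of $\log|q|$ and Jensen's inequality give
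\[
|q(\tau_1)|^2\le\exp\Big(\int\log P\,d\varpi\Big)\int\frac{|q|^2}{P}\,d\varpi .
\]
Multiplying by $t^{2r}$, integrating in $(x',t)$ and using \eqref{J1}, we find
\begin{equation}\label{J3}
J(\tau_1)\le C\exp\Big(\int_{\partial\mathcal D}\log(M^{2r}N)\,d\varpi\Big).
\end{equation}

\emph{Step 4: boundary averages.} On the top side of $\mathcal D$, $\im\tau$ is comparable to $h$. Uniformly in $\theta\in\R$,
\[
\int_{\rm top}\frac{\im\tau}{|\theta-\tau|}\,|du|\le Ch\log\frac1h,\qquad\int_{\rm top}\frac{\im\tau}{|\theta-\tau|^2}\,|du|\le C .
\]
On the other sides we use $M\le2m$ and $N\le1/\im\tau$. Let $\widetilde M=M/(mh\log\frac1h)$ on the top side and $\widetilde M=M/m$ elsewhere. Since $mh\ge1$, we have $\int_{\partial\mathcal D}(\widetilde M+N^{1/2})\,|du|\le C$.

By Lemma \ref{l:hm}, the density of $\varpi$ is at most $C/\im\tau_1$. Jensen's inequality, applied to $\widetilde M$ and to $N^{1/2}$, now turns \eqref{J3} into
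\[
J(\tau_1)\le C(\im\tau_1)^{-2r-2}\,m^{2r}\Big(h\log\frac1h\Big)^{2r\varpi({\rm top})}.
\]
Finally, $\varpi({\rm top})\ge\arg\tau_1/\pi-C/L$ with $C$ absolute. Together with \eqref{J2}, this completes the proof.
\end{proof}

\subsection{Superposition of planes}
Proposition \ref{p:plane} applies only to planes spanned by vectors of $\cO$. The next formula shows that such planes suffice, and that $|\arg\tau|$ need not go appreciably below $\pi/2$. The reason is that the positive and negative parts of a vector are orthogonal in every dimension.

\begin{proposition}\label{p:rep}
Let $N\ge1$, $|\alpha|=N+2$ and $0<\epsilon<1/2$. There are an admissible set $\Pi$, a number $K>1$ and a complex measure $\nu$ on
\[
\Pi\times\{\tau\notin\R:\ K^{-1}\le|\tau|\le K,\ |\arg\tau|\ge\pi/2-\epsilon\}
\]
such that $\int|\im\tau|^{-A}d|\nu|<\infty$ for every $A$, and
\begin{equation}\label{rep}
\frac{w^\alpha}{|w|^2}=\int(w\cdot a)^N\,T_\tau(w)\,d\nu(a,b,\tau)\qquad\text{for all }w\in\R^d\setminus\{0\}.
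\end{equation}
Consequently every $v\in\Sigma_m^k$ satisfies, in the sense of distributions,
\begin{equation}\label{rep2}
\partial^\alpha v=\int\partial_a^N\,T_\tau[\Delta v]\,d\nu(a,b,\tau).
\end{equation}
\end{proposition}

\begin{proof}
We first represent $\log|w|$, ignoring additive constants. Call a function of $w$ an \emph{inner term} if it equals $\int g(x)\log|w\cdot x|\,dx$ with a real $g\in C_c^\infty(\cO)$. Call it a \emph{line term} if it equals
\begin{equation}\label{line}
\iint\int_\R\omega(t;a,b)\log|w\cdot(b-ta)|\,dt\,da\,db ,
\end{equation}
where $\omega(\tau;a,b)$ has the following properties.
\begin{itemize}
\item It is smooth for $\im\tau\ge0$, real for real $\tau$, of size $O((1+|\tau|)^{-2})$, and zero for $(a,b)$ outside an admissible set.
\item For some $K$, the function $\partial_{\bar\tau}\omega$ is supported where $K^{-1}\le|\tau|\le K$ and $\arg\tau\ge\pi/2-\epsilon$. It vanishes to infinite order on the real axis.
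\end{itemize}
We shall use that a surjective linear map sends a smooth compactly supported density to another such density. The bounds are uniform when the map varies in a compact set of surjections.

\emph{Step 1: every inner term is a line term.} Choose a probability density $g_1\in C_c^\infty(\cO)$ whose support contains no multiple of a point of $\operatorname{supp}g$. Choose a probability density $g_2\in C_c^\infty((-\infty,0))$ supported so close to $0$ that $x+ta\in\cO$ for $x,a,t$ in the supports of $g,g_1,g_2$. The substitution $b=x+ta$ gives \eqref{line} with
\[
\omega(t;a,b)=g(b-ta)\,g_1(a)\,g_2(t).
\]
An almost analytic extension in $t$, supported near the negative axis, has the required properties.

\emph{Step 2: $\log|w|$ is a finite sum of line terms.} By rotation invariance, $\log|w|$ differs by a constant from $\pi^{-d/2}\int e^{-|x|^2}\log|w\cdot x|\,dx$. Substitute $x=By$ and average over the matrix $B$ with a smooth probability density. We choose this density compactly supported among matrices that have positive entries and are close to the identity.

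Split the $y$-integral into orthants. In the two orthants $\pm\cO$, write $y=\pm sq$ with $|q|=1$ and integrate out $s$. Since $B\mapsto Bq$ is surjective, the result is an inner term.

In an orthant with $l$ negative coordinates, $1\le l\le d-1$, write
\[
y=s(q-tp),\qquad s,t>0 .
\]
Here $p$ and $q$ are nonnegative unit vectors supported on the negative and the positive coordinates of $y$. Then $dy=s^{d-1}t^{l-1}\,ds\,dt\,dp\,dq$. Put $a=Bp$ and $b=Bq$, and integrate out $s$. Since $B\mapsto(Bp,Bq)$ is surjective, the contribution of this orthant is
\begin{equation}\label{mixed}
\iint g(a,b)\int_0^\infty\frac{t^{l-1}}{|b-ta|^d}\log|w\cdot(b-ta)|\,dt\,da\,db .
\end{equation}
The function $g$ is smooth and is supported in an admissible set of nearly orthonormal pairs.

The zeros of the polynomial $(b-\tau a)\cdot(b-\tau a)$ are close to $\pm i$. Hence the weight $t^{l-1}|b-ta|^{-d}$ continues analytically from $t>0$ to the complement, in the closed upper half-plane, of
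\[
\mathcal T=\{\tfrac12\le|\tau|\le2,\ \pi/2-\epsilon/2\le\arg\tau\le\pi\}.
\]
Indeed, this complement is simply connected. The continuation $\omega_0$ is real on the real axis and is $O(|\tau|^{-2})$ at infinity. Take a smooth cutoff $\chi$ that equals $1$ near $\mathcal T$ and is supported in $\{\frac14\le|\tau|\le4,\ \arg\tau\ge\pi/2-\epsilon\}$. We choose it real and almost analytic along the real axis. Then $\omega=g\,(1-\chi)\,\omega_0$ defines a line term.

This line term differs from \eqref{mixed} by the integral over $t<0$. For such $t$ we may replace $b-ta$ in the logarithm by the convex combination $(b-ta)/(1-t)$, which changes the integral by a constant. The maps $(a,b)\mapsto(b-ta)/(1-t)$ lie in a compact set of surjections, and they send $\operatorname{supp}g$ into a fixed compact subset of $\cO$. All $(a,b)$-derivatives of $\omega$ are $O((1+|t|)^{-2})$. So the difference is an inner term, and Step 1 applies to it.

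\emph{Step 3: differentiation in $w$.} Fix $(a,b)$ and suppose that $(w\cdot a,w\cdot b)\ne0$. Then $w\cdot(b-\tau a)$ has no zero with $\im\tau>0$. Fix a branch of its logarithm by the value at $\tau=i$, chosen locally smoothly in $w$. Stokes' formula gives
\[
\int_\R\omega\log|w\cdot(b-ta)|\,dt=\re\Big(2i\int_{\im\tau>0}\partial_{\bar\tau}\omega\,\log\big(w\cdot(b-\tau a)\big)\,d^2\tau\Big).
\]
For $|\tau|\le K$ we have
\[
\frac1{|w\cdot(b-\tau a)|}\le\frac{C}{|\im\tau|\,(|w\cdot a|+|w\cdot b|)} .
\]
The right side is locally integrable in $w$, and also in $(a,b)$ when $w\ne0$. We may therefore differentiate the result of Step 2 with respect to $w_j$ in the sense of distributions. Writing the real part as half the sum of two conjugates, we obtain, for almost every $w$,
\begin{equation}\label{first}
\frac{w_j}{|w|^2}=\iiint\frac{\mu_j(a,b,\tau)}{w\cdot(b-\tau a)}\,da\,db\,d^2\tau .
\end{equation}
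Here $\mu_j$ is smooth in $(a,b)$ and vanishes outside a set of the form stated in the proposition. All its $(a,b)$-derivatives are $O(|\im\tau|^A)$ for every $A$.

\emph{Step 4: the numerator.} Write $w^\alpha=w^\beta w_j$ with $|\beta|=N+1$. The operator $Y_i=\partial/\partial a_i+\tau\,\partial/\partial b_i$ annihilates $w\cdot(b-\tau a)$ and sends $w\cdot a$ to $w_i$. Hence
\[
Y^\beta\,\frac{(w\cdot a)^{N+1}}{w\cdot(b-\tau a)}=(N+1)!\,\frac{w^\beta}{w\cdot(b-\tau a)} .
\]
This also holds in the sense of distributions. Indeed, each function that is differentiated is homogeneous of nonnegative degree in the two variables $(w\cdot a,w\cdot b)$ and smooth away from their origin, so it belongs to $W^{1,1}_{\rm loc}$.

Multiply \eqref{first} by $w^\beta$ and integrate by parts. This gives \eqref{rep} for almost every $w$, where $\nu$ has the density $(-Y)^\beta\mu_j/(N+1)!$. Both sides of \eqref{rep} are continuous for $w\ne0$, so the identity holds there everywhere. Applying it to each neuron gives \eqref{rep2}.
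\end{proof}

\section{First-order system}\label{s:first}

We prove Proposition \ref{p:1}. Let $m$ be large and put
\[
h=\frac1m,\qquad\rho=\|\nabla\phi-\bpsi\|+\|\dv\bpsi\|,\qquad\mathcal N=m^k\rho+\|\nabla\phi\|,\qquad W_\tau=\partial_a^{k+1}T_\tau[\Delta\phi].
\]
The residual $\nabla\phi-\bpsi$ has pieces of degree $k$. Proposition \ref{p:plane} alone would therefore give the exponent $k+1$ in place of $k$. A second interpolation in $\tau$ removes this loss.

\begin{lemma}\label{l:W}
Let $\Pi$ be admissible, $K>1$ and $\epsilon>0$. There are $A$ and $C$ such that, for all sufficiently large $m$,
\[
\|W_\tau\|_{-k-2,h}\le C|\im\tau|^{-A}\,m^{-k|\arg\tau|/\pi+\epsilon}\,\mathcal N
\]
whenever $(a,b)\in\Pi$, $K^{-1}\le|\tau|\le K$ and $\pi/4\le|\arg\tau|<\pi$.
\end{lemma}

\begin{proof}
Assume $\im\tau>0$, and let $L\ge\max\{4,2\log K\}$ be large.

\emph{Step 1: a bound near the negative axis.} We have
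\[
W_\tau=\dv\partial_a^{k+1}T_\tau[\nabla\phi-\bpsi]+\partial_a^{k+1}T_\tau[\dv\bpsi].
\]
The function $\dv\bpsi$ and the components of $\nabla\phi-\bpsi$ belong to $\mathcal R_{(d+2)m}^{k+1}$. Since $\rho\le m^{-k}\mathcal N$, Proposition \ref{p:plane} gives, for $|\log|\tau||\le L$,
\begin{equation}\label{W1}
\|W_\tau\|_{-k-2,h}\le C(\im\tau)^{-A}\,m^{-k+(k+1)(1-\arg\tau/\pi)+1/L}\,\mathcal N .
\end{equation}

\emph{Step 2: a bound on compact sets.} We claim that
\begin{equation}\label{W2}
\|W_\tau\|_{-k-2,h}\le C\mathcal N ,
\end{equation}
uniformly for $\tau$ in a compact subset of the open upper half-plane.

Write $\phi=R+H$ as in Lemma \ref{l:basic}, so that $\|\nabla R\|\le C\rho$ and $\|\nabla H\|\le\|\nabla\phi\|$. For $1\le j\le d$ put
\[
g=T_\tau[\partial_j\phi],\qquad S=T_\tau(D)(1_\Omega\partial_jR),\qquad U=T_\tau(D)(1_\Omega\partial_jH),\qquad G=g-S-U .
\]
Then $L_\tau G=0$ and $L_\tau U=\partial_a\partial_jH$ in $\Omega$. The operator $L_\tau$ is uniformly elliptic on the slices. Apply its interior estimate on discs of radius $c\delta$, and integrate over the centers as in Lemma \ref{l:sat}. Since $H$ is harmonic, this gives
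\[
\|\delta^k\partial_a^kU\|\le C\Big(\|U\|+\sum_{i=0}^k\|\delta^iD^i\nabla H\|\Big)\le C\|\nabla H\| .
\]
The pieces of $g$ have degree less than $k$. Lemma \ref{l:sat}, applied on the slices with $\varrho=c\delta$, therefore yields
\[
\|\delta^k\partial_a^kG\|\le C\big(m^k\|S\|+\|\nabla H\|\big)\le C\mathcal N .
\]
By \eqref{hardy} and $\|S\|+\|U\|\le C\mathcal N$, we obtain $\|\partial_a^kg\|_{-k,h}\le C\mathcal N$. Since $W_\tau=\sum_j\partial_j\partial_a^{k+1}T_\tau[\partial_j\phi]$, the claim follows.

\emph{Step 3: interpolation.} If $\arg\tau\ge\pi-1/L$, the lemma follows from \eqref{W1}. Otherwise fix $\zeta\in C_c^\infty(E_h)$ with $\|\zeta\|_{H^{k+2}}\le1$. The function $u\mapsto\langle W_{e^u},\zeta\rangle$ is holomorphic on the closure of $\mathcal D(L,1/L)$. By \eqref{W1} it is bounded by $Cm^{-k+(k+2)/L}\mathcal N$ on the top side, and by \eqref{W2} it is bounded by $C\mathcal N$ on the other sides. The two-constants theorem and Lemma \ref{l:hm} give the result for large $L$.
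\end{proof}

\begin{proof}[Proof of Proposition \ref{p:1}]
We may assume $\epsilon<1/4$. Use \eqref{rep2} with $N=k+1$, and estimate the integrand by Lemma \ref{l:W}. If the small parameters in these two results are chosen small enough, we obtain
\[
\|D^{k+3}\phi\|_{-k-2,h}\le Cm^{-k/2+\epsilon}\,\mathcal N .
\]
Reflections of the cube preserve the network class and the quantity $\mathcal N$. Lemma \ref{l:glue} with $p=1$ and $j=k+2$ therefore gives
\[
\|\nabla\phi\|\le Cm^{k/2+\epsilon}\rho+Cm^{-k/2+\epsilon}\|\nabla\phi\|+C\|\nabla\phi\|_{L^2(\Omega_{h/3})} .
\]
For large $m$ the middle term is absorbed.
\end{proof}

\section{Second-order system}\label{s:second}

Here the residual already has the right degree.

\begin{proof}[Proof of Proposition \ref{p:2}]
We have $\Delta\varphi\in\mathcal R_m^r$ with $r=k-1$. Use \eqref{rep2} with $N=r$, and estimate the integrand by Proposition \ref{p:plane}. With sufficiently small parameters in both results, we obtain
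\[
\|D^{r+2}\varphi\|_{-r,h}\le Cm^rh^{r/2-\epsilon}\|\Delta\varphi\|\qquad\text{for }1/m\le h\le h_0 .
\]
The same bound holds for the reflections of $\varphi$. Lemma \ref{l:glue} with $p=2$ and $j=r$ completes the proof.
\end{proof}

\section{Conclusion}

On the cube of dimension $d\ge2$, the exactly integrated Dirichlet losses of MIM are coercive on two-layer $\mathrm{ReLU}^k$ networks with arbitrary weights. The best constants are $m^{k+o(1)}$ and $m^{\gamma^*+o(1)}$. By this measure a smoother activation is less stable, and the first-order system is less stable than the second-order system with the same activation. For the two methods of \cite{BCDS} the exponents lie on opposite sides of the Monte Carlo exponent $1$.

We have not determined the factors $m^{o(1)}$ or the dependence of the constants on $d$. It also remains open whether exact minimizers, when they exist, can be as inaccurate as the networks constructed here.

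\appendix

\section{Construction of almost harmonic networks}\label{s:app}

We prove Lemma \ref{l:constr}. Carleman's formula splits $\mathsf f$ into two families of ridge functions. Those of the first family decay throughout the quadrant, and few directions suffice for them. Those of the second family extend along strips and need about $1/h$ directions, so we give them small coefficients.

Put $l=r+p-1$ and let $\eta>0$ be small. We call a quantity \emph{negligible} if it is $O(m^{-A})$ for every $A$, uniformly for $x\in(0,1/h)^2$.

\subsection{A ridge representation}
For $\re\zeta\ge0$ we have $|F_0^{(j)}(\zeta)|\le C_je^{-\sqrt{|\zeta|}/2}$. For $x$ in the quadrant, the function
\[
u\mapsto F_0(e^{-u/2}x_1+e^{u/2}x_2)
\]
is bounded and holomorphic on the strip $0\le\im u\le\pi$. It equals $\mathsf f(x)$ at $u_0=i\pi/2$. Define $\mu$, $Q$ and a kernel $\mathsf K$ by
\[
Q=e^{\mu\pi/2}=\Big(\frac m{1+mh}\Big)^{r/2},\qquad\mathsf K(u)=\frac{\exp\big(i\mu(u-u_0)-(u-u_0)^2\big)}{2\pi i\,(u-u_0)} .
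\]
The residue theorem gives
\begin{equation}\label{carl}
\mathsf f(x)=\sum_\pm\int_\R\mathsf K_\pm(v)\,F_\pm\big(t_\pm(v,x)\big)\,dv,\qquad t_\pm=e^{v/2}x_2\pm e^{-v/2}x_1 .
\end{equation}
Here $\mathsf K_+(v)=\mathsf K(v)$, $\mathsf K_-(v)=-\mathsf K(v+i\pi)$ and $F_-(t)=F_0(it)$. The function $F_+$ is a smooth extension of $F_0|_{[0,\infty)}$ that vanishes for $t\le-1/2$. We note that
\begin{equation}\label{geom}
|\mathsf K_\pm^{(j)}(v)|\le C_jQ^{\pm1}(\log m)^je^{-v^2/2},\qquad\partial_vt_\pm=\tfrac12t_\mp,\qquad t_+\ge\max\{|t_-|,\,e^{-|v|/2}|x|\}.
\end{equation}

\subsection{Finitely many directions}
By \eqref{geom} and the decay of $F_+$, the $j$-th $v$-derivative of $F_+(t_+)$ is $O(e^{C_j|v|})$. That of $F_-(t_-)$ is $O(h^{-j}e^{C_j|v|})$. The same bounds hold after up to $p$ differentiations in $x$.

By Poisson summation, the trapezoidal rule on $\R$ with step $s$ has error at most $C_js^j\|g^{(j)}\|_{L^1}$ for an integrand $g$ and any $j\ge2$. Apply it to the two integrals in \eqref{carl} with the steps
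\[
s_+=m^{-\eta},\qquad s_-=hm^{-\eta},
\]
and keep only the nodes with $|v|\le\log m$. The resulting errors are negligible, together with their $x$-derivatives up to order $p$.

\subsection{Finitely many knots}
Each profile $F=F_\pm$ satisfies
\[
F(t)=\int_\R\sigma_l(y-t)\,g(y)\,dy,\qquad g=\frac{(-1)^{l+1}}{l!}F^{(l+1)} .
\]
Let $T=(\log m)^3$. The part $|y|>T$ of this integral is negligible, with its derivatives up to order $p$, since all relevant $t$ are bounded by a power of $m$.

Divide $[-T,T]$ into $P$ equal cells. On each cell, replace $g(y)\,dy$ by the measure on $l+1$ equally spaced points that has the same moments up to degree $l$. Its total variation is $O(T/P)$. This produces a sum $\widetilde F$ of at most $(l+1)P$ neurons. Only a cell containing $t$ contributes to the quadrature error. Hence, for $j\le p$ and up to a negligible term,
\begin{equation}\label{spl}
|(F-\widetilde F)^{(j)}(t)|\le C(T/P)^{l+1-j}\,1_{\{|t|\le T\}}\le CT^{l+1}P^{-r}\,1_{\{|t|\le T\}} .
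\end{equation}

\subsection{Proof of Lemma \ref{l:constr}}
Suppose first that $mh\ge m^{2\eta}$. In the two trapezoidal sums, replace $F_\pm$ by $\widetilde F_\pm$, with $P_+=\lceil m^{1-2\eta}\rceil$ and $P_-=\lceil hm^{1-2\eta}\rceil$ cells. The resulting function $\Phi$ has at most $Cm^{1-\eta}\log m\le m$ neurons.

We claim that the sums over the nodes $v$ satisfy
\begin{equation}\label{count}
\sum_vs_\pm\,e^{-v^2/4}\,1_{\{|t_\pm(v,x)|\le T\}}\le\frac{CT}{1+|x|} .
\end{equation}
Both sums are bounded, so we may assume $|x|\ge1$. For the plus sign, \eqref{geom} bounds the indicator by $Te^{|v|/2}/|x|$. For the minus sign, $\partial_vt_-\ge\frac12e^{-|v|/2}|x|$. Hence at most $1+CTe^{|j|/2}/(s_-|x|)$ nodes in an interval $[j,j+1]$ contribute. Since $s_-\le h\le C/|x|$, the claim follows.

Differentiation in $x$ produces factors of size at most $Ce^{p|v|/2}$, which the Gaussian in \eqref{geom} absorbs. By \eqref{spl} and \eqref{count}, for $j\le p$,
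\[
|D^j(\Phi-\mathsf f)(x)|\le\frac{CT^{l+2}\big(QP_+^{-r}+Q^{-1}P_-^{-r}\big)}{1+|x|}\le\frac{CT^{l+2}m^{2r\eta}\,m^{-r/2}(1+mh)^{-r/2}}{1+|x|} .
\]

If $mh<m^{2\eta}$, treat the plus integral in the same way and omit the minus integral. By the lower bound for $\partial_vt_-$, the omitted term and its derivatives up to order $p$ are at most
\[
CQ^{-1}\int_\R e^{-v^2/4}\,e^{-\sqrt{|t_-(v,x)|}/2}\,dv\le\frac{CQ^{-1}}{1+|x|}\le\frac{Cm^{2r\eta}\,m^{-r/2}(1+mh)^{-r/2}}{1+|x|} .
\]
In both cases the lemma follows on choosing $\eta$ with $2r\eta<\epsilon$. \qed

\end{document}
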